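# Online Learning with Paid Features from Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner buys the features of each example from $m$ sources. It pays every source separately, and a larger payment makes that source's report less noisy. With one source and unknown noise, the optimal regret in linear and logistic regression is of order $T^{2/3}$. With $m$ sources, discretizing the payments gives $T^{(m+1)/(m+2)}$. We show that the minimax exponent stops growing at three sources: it is $2/3$ for $m\le2$ and $3/4$ for every $m\ge3$, where the regret is $\tilde O((mT)^{3/4})$. This holds for bounded losses, arbitrary data distributions, nonparametric noise, and predictor classes of bounded complexity that are closed under the noise operations. For finite predictor classes and finitely many noise operations, the rate $(mT)^{3/4}$ is achievable even with adversarial features and labels. Our algorithms simulate every combination of payments from experiments that vary one payment at a time, although the noise itself need not be identifiable.

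## 1 Introduction

The features of an example often come from several suppliers. A diagnosis combines tests from different laboratories, and a credit decision combines records from different brokers. Each supplier delivers better data when paid more, and the value of improving one report depends on the quality of all the others.

Merlis, Jang and Cesa-Bianchi (2026) formalized this trade-off for linear regression with a single payment. They proved that the optimal regret is $\tilde\Theta(\sqrt T)$ when the effect of the payment on the noise is known, and $\tilde\Theta(T^{2/3})$ otherwise. Kim, Jang and Yun (2026) obtained the same rates for logistic regression. The first paper closes by asking about nonlinear and agnostic prediction, and about features that are bought separately. We answer these two questions together.

The obstacle is the size of the payment space. A grid with $K$ levels per source has $K^m$ points, and the loss may involve interactions among all the sources. Treating the grid points as bandit arms gives regret $T^{(m+1)/(m+2)}$, which is almost linear for large $m$. Our main result replaces this rate by the following classification. Here $V$ is a complexity parameter, such as the VC dimension, defined in Section 3.

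**Theorem 1.** *There is a universal constant $C$ such that, for $C\ln T\le V\le T/C$, the largest minimax regret among problems with $m$ sources and complexity at most $V$ has the following order.*

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Known noise | $V^{1/2}T^{1/2}$ | $V^{1/3}T^{2/3}$ | $V^{1/3}T^{2/3}$ |
| Unknown noise | $V^{1/3}T^{2/3}$ | $V^{1/3}T^{2/3}$ | $V^{1/4}T^{3/4}$ |

*The bounds match up to universal constants, except that the upper bounds for unknown noise have an extra factor $\ln T$ when $m=2$ and $m^{3/4}$ when $m\ge3$.*

The upper bounds for unknown noise rest on a transfer principle. Suppose that some artificial noise reproduces the effect of lowering one payment while the other payments are high. It may be very different from the true noise. Nevertheless, it reproduces that effect at all lower values of the other payments too. Hence $mK$ experiments suffice to simulate all $K^m$ payment vectors.

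With two sources, most of these experiments can be placed near the optimal payments. With three sources, a secret-sharing construction shows that this is impossible. We also give an online version of the transfer principle, which removes the i.i.d. assumption.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 treat known and unknown noise, and Section 6 treats adversarial data. Section 7 lists open problems. Complete proofs are in the appendices.

## 2 Related Work

**Paying for less noise.** Merlis et al. (2026) assume that the noise covariance decreases with the payment. Kim et al. (2026) show that covariances do not suffice for the logistic loss, and assume instead that a lower payment adds independent noise. Our monotonicity assumption generalizes theirs. Both papers have one payment and a linear predictor, and we borrow their discretization through one-sided Lipschitzness.

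**Several payments.** Van der Hoeven et al. (2023) pay many binary experts whose errors are independent, and compete with an exponential upper bound on the best error rate. Richman and Mannor (2016) allocate resources among features. Their regret bound for unknown noise requires the squared loss and convexity assumptions. In online probing (Zolghadr et al. 2013), each feature is observed exactly or not at all, so there is no noise profile to learn.

**Costly exploration.** The rate $T^{(m+1)/(m+2)}$ is that of Lipschitz bandits (see Kleinberg 2004 for $m=1$). Informative but expensive actions lead to $T^{2/3}$ regret in label-efficient prediction (Cesa-Bianchi et al. 2005) and with weakly observable feedback graphs (Alon et al. 2015). Our lower bound combines these two difficulties.

**Comparison of experiments.** Our order on noises is that of Blackwell (1953). The fitting step is a minimum-distance estimate (Yatracos 1985) for a restricted form of the deficiency of Le Cam (1964). Joint effects are also inferred from single interventions in causal inference (Saengkyongam and Silva 2020), by identifying a structural model. We do not need identification.

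## 3 Setting

A *problem* specifies a feature space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, a label space $\mathcal Y$, a predictor class $\mathcal F$, a loss $\ell$ with values in $[0,1]$, and prices $\lambda_i\ge0$. We normalize $\sum_i\lambda_i\le1$. A larger sum multiplies the upper bounds by that sum. The problem also specifies, for each source, a family $\mathcal S_i$ of maps $\mathcal X_i\to\mathcal X_i$ that contains the identity and is closed under composition. A *noise* of source $i$ is a distribution over $\mathcal S_i$.

An *instance* consists of a distribution $D$ on $\mathcal X\times\mathcal Y$ and a noise $Q_i(a)$ for each source $i$ and payment $a\in[0,1]$. In round $t$, a hidden pair $(x_t,y_t)\sim D$ is drawn independently of the past. The learner pays $c_t\in[0,1]^m$ and sees $\hat x_{t,i}=s_{t,i}(x_{t,i})$, where the maps $s_{t,i}\sim Q_i(c_{t,i})$ are drawn independently. It predicts $\hat y_t$ and then sees $y_t$. We assume nothing about $D$.

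**Additional Notations.** Vectors are compared coordinatewise, and $\mathbf 1$ is the vector of maximal payments. For a signed measure $\mu$ on $\mathcal X\times\mathcal Y$, let
$$\langle f,\mu\rangle=\int\ell(f(x),y)\,d\mu,\qquad \|\mu\|=\sup_{f\in\mathcal F}|\langle f,\mu\rangle|.$$
If $G$ is a noise of source $i$, then $G\mu$ is the measure obtained by applying a random map $s\sim G$ to coordinate $i$. Products of noises denote compositions of independent draws. The law of $(\hat x,y)$ under payment $c$ is thus $P_c=Q_1(c_1)\cdots Q_m(c_m)D$. We assume the usual measurability conditions. Minimizers that do not exist may be replaced by arbitrarily accurate approximate ones.

**Regularity assumptions.**

- **(A1) Paying less adds noise.** For $a\le b$, there is a noise $G_i(a,b)$ of source $i$ with $Q_i(a)=G_i(a,b)Q_i(b)$ as channels. We take $G_i(a,a)$ to be the identity.
- **(A2) Closure.** If $f\in\mathcal F$ and $s\in\mathcal S_i$ acts on coordinate $i$, then $f\circ s\in\mathcal F$.

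The noise is *known* if the learner is given all the $G_i(a,b)$. Otherwise, the learner knows only the problem.

A problem has *complexity at most $V$* if $\mathbb E\|\hat P-P\|\le\sqrt{V/n}$ whenever $\hat P$ is the empirical measure of $n$ independent draws from a distribution $P$. One may take $V=\ln(2|\mathcal F|)$, or a constant times the VC dimension for binary classification. Throughout, $T\ge3$, and we increase $V$ if necessary so that $V\ge\ln T$.

**Remark 1.** For additive noise, $\mathcal S_i$ consists of the translations. Then (A1) is the assumption of Kim et al. (2026), without zero means or tail bounds. For Gaussian noise, it is the covariance ordering of Merlis et al. (2026). Assumption (A2) holds for affine halfspaces, polynomial threshold functions, decision trees, and neural networks with biases. On finite alphabets, $\mathcal S_i$ may contain all maps, and (A1) then allows arbitrary Blackwell-ordered channels. Any class can be replaced by its closure, which multiplies its size by at most $\prod_i|\mathcal S_i|$. The two earlier papers use unbounded losses, so their theorems are not formally special cases of ours.

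**Optimality Criterion.** Define
$$L(c,f)=\langle f,P_c\rangle+\lambda^\top c,\qquad L^*(c)=\inf_{f\in\mathcal F}L(c,f),\qquad L^*=\inf_cL^*(c),$$
and let $\Delta(c)=L^*(c)-L^*$.

**Claim 1.**

1. *Every noise $G$ satisfies $\|G\mu\|\le\|\mu\|$.*
2. *Noises of different sources commute. If $c\le c'$, then $P_c=\prod_iG_i(c_i,c_i')\,P_{c'}$.*
3. *If $c\le c'$, then $\Delta(c')\le\Delta(c)+\|c'-c\|_\infty$.*

### Regret Definition

The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\ell(\hat y_t,y_t)+\lambda^\top c_t\big)-TL^*.$$
Our algorithms choose $f_t\in\mathcal F$ before seeing $\hat x_t$. For them, $\mathrm{Reg}(T)=\mathbb E\sum_t(L(c_t,f_t)-L^*)$, and each summand lies in $[0,2]$. Our lower bounds hold for arbitrary prediction rules.

## 4 Online Learning with Known Noise Profiles

With known noise, a sample bought at $c'$ can be degraded into a sample at any $c\le c'$. Existing techniques then give the following bounds. The algorithm for one source is essentially that of Kim et al. (2026).

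**Theorem 2.** *With known noise, regret $6V^{1/3}T^{2/3}$ is achievable for every $m$, and regret $O(\sqrt{VT})$ is achievable for $m=1$.*

The first bound comes from sampling at $\mathbf 1$ and then committing. The second uses an elimination scheme that we will reuse. The routine $\mathrm{Sample}(c,n)$ pays $c$ for $n$ rounds and returns the empirical measure $\hat P_c$. In each round, it predicts with an empirical risk minimizer over the earlier rounds of the same call. Let $\mathcal C_l=\{k2^{-l}:1\le k\le2^l\}$.

> **Algorithm 1: Elimination with depth $h$** (stopped after round $T$)
>
> 1. Set $A_1=\mathcal C_h^m$.
> 2. For $p=1,\dots,h$:
>    - Use calls to Sample to build an estimate $\tilde P_c$ for each $c\in A_p$.
>    - Set $\tilde L(c)=\inf_f\langle f,\tilde P_c\rangle+\lambda^\top c$.
>    - Set $A_{p+1}=\{c\in A_p:\tilde L(c)\le\min_{A_p}\tilde L+2^{1-p}\}$.
> 3. Call $\mathrm{Sample}(c,T)$ for any $c\in A_{h+1}$.

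A call to Sample is *accurate* if $\|\hat P_c-P_c\|\le2\sqrt{V/n}$. Its *charge* is $n\Delta(c)+5\sqrt{Vn}$.

**Lemma 1.** *Suppose that, as long as all calls are accurate, phase $p$ achieves $\|\tilde P_c-P_c\|\le2^{-p}$ on $A_p$. Then, as long as all calls are accurate, $\Delta\le10\cdot2^{-p}$ on $A_p$. If the calls started in step 2 before any inaccuracy always have total charge at most $Z$, then*
$$\mathrm{Reg}(T)\le Z+10\cdot2^{-h-1}T+5\sqrt{VT}+2.$$

**Statistical efficiency.** With one source, the largest active payment is nearly optimal and reveals all the other active payments. With two sources, the nearly optimal payments may be incomparable, and the $\sqrt T$ rate is lost.

**Theorem 3.** *In the range of Theorem 1, there are problems of complexity at most $V$ whose minimax regret with known noise is $\Omega(\sqrt{VT})$ for $m=1$ and $\Omega(V^{1/3}T^{2/3})$ for $m\ge2$.*

## 5 Extension to Unknown Noise Profiles

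The learner never sees a clean feature, or the same feature at two payments. In general, it therefore cannot recover $G_i(a,b)$. Instead, for payments $v\le u$ that differ only in coordinate $i$, we fit a surrogate
$$H\in\operatorname*{arg\,min}_{H'\text{ a noise of source }i}\|H'\hat P_u-\hat P_v\|.\tag{1}$$
We say that $H$ *covers* the step $u'\to v'$ if $u_i'=u_i$, $v_i'=v_i$, and $u_j'=v_j'\le u_j$ for all $j\ne i$.

**Lemma 2 (Transfer).** *Suppose that all empirical measures below, including those used in (1), are within $e$ of their population versions in the seminorm $\|\cdot\|$.*

1. *If $H$ covers $u'\to v'$, then $\|HP_{u'}-P_{v'}\|\le4e$.*
2. *If $H_1,\dots,H_k$ cover the successive steps of a path from $\mathbf 1$ to $c$, then $\|H_k\cdots H_1\hat P_{\mathbf 1}-P_c\|\le(4k+1)e$.*

The error does not depend on how many parameters the noise has, or on how badly conditioned it is. This leads to the following algorithm.

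> **Algorithm 2: One payment at a time**
>
> 1. Let $\mathcal C=\{1/K,\dots,1\}$. Pay $\mathbf 1$ for $n$ rounds.
> 2. For each source $i$ and each $a\in\mathcal C\setminus\{1\}$, let $v$ be $\mathbf 1$ with coordinate $i$ lowered to $a$. Pay $v$ for $n$ rounds, and fit $H_{i,a}$ by (1) with $u=\mathbf 1$. Let $H_{i,1}$ be the identity.
> 3. In all remaining rounds, play the pair $(c,f)\in\mathcal C^m\times\mathcal F$ minimizing $\langle f,H_{m,c_m}\cdots H_{1,c_1}\hat P_{\mathbf 1}\rangle+\lambda^\top c$.

**Theorem 4.** *Let $\gamma=(m^3V/T)^{1/4}$, $K=\lceil1/\gamma\rceil$ and $n=\lceil m^2V/\gamma^2\rceil$. Then Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le29\,V^{1/4}(mT)^{3/4}.$$

Each exploration round of Algorithm 2 may cost a constant. With two sources this can be avoided, and the second source does not change the exponent.

**Theorem 5.** *With unknown noise, regret $O(V^{1/3}T^{2/3})$ is achievable for $m=1$, and regret $O(V^{1/3}T^{2/3}\ln T)$ is achievable for $m=2$.*

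*Proof sketch.* We approach each active payment from $\mathbf 1$ through finer and finer dyadic roundings. At scale $2^{-l}$, one experiment covers all steps that lower a given coordinate to a given value. It is run next to the corresponding active payment whose other coordinate is largest. There are $O(2^l)$ such experiments, each within $O(2^{-l})$ of an active payment. The extra cost is therefore the same at every scale.

**Statistical efficiency.** With three sources, the two other coordinates need not be largest at the same active payment. No algorithm can get around this.

**Theorem 6.** *In the range of Theorem 1, there are binary classification problems of complexity at most $V$ whose minimax regret with unknown noise is $\Omega(V^{1/3}T^{2/3})$ for $m\ge1$ and $\Omega(V^{1/4}T^{3/4})$ for $m\ge3$.*

*Proof sketch.* Source 1 holds an encrypted label, which any of many keys can decode. Each key is split between sources 2 and 3. All single keys have the same price, but opening a constant fraction of the keys costs a constant more. At one hidden payment to source 1, one hidden key decodes slightly better. To find it, the learner must open many keys at many payment levels.

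**Relation to Lipschitz Bandits.** The earlier single-source bounds for unknown noise use monotonicity through one consequence: the prediction loss of each predictor decreases with the payment. With many sources, this property does not suffice, even together with (A1).

**Proposition 7.** *If (A2) is dropped, there is a problem with $|\mathcal F|=1$ on which every learner has regret at least $T^{(m+1)/(m+2)}/(200m)$ for some instance. This instance satisfies (A1), and its prediction loss is nonincreasing in every payment.*

## 6 Extension to Adversarial Features and Labels

Now let $(x_t,y_t)_{t\le T}$ be an arbitrary sequence, fixed in advance. The noise is generated as before and is unknown. Define $L_t$ like $L$, with the point mass at $(x_t,y_t)$ in place of $D$. The benchmark $TL^*$ becomes $\inf_{c,f}\sum_tL_t(c,f)$.

**Theorem 8.** *Suppose that $\mathcal F$ and all $\mathcal S_i$ are finite, and let $W=\ln|\mathcal F|+\sum_i\ln|\mathcal S_i|+m\ln T$. There is an algorithm that satisfies, on every sequence,*
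$$\mathrm{Reg}(T)\le30\,W^{1/4}(mT)^{3/4}.$$
*The exponent $3/4$ of $T$ is optimal for every $m\ge3$.*

*Proof sketch.* A surrogate that fits past data may fail on future data, so we learn the surrogates online. The learner runs exponential weights on simulated losses. For each source, two auditors search for errors in the simulation. One looks for a comparator whose loss is overstated. The other checks whether the learner's own loss is understated. The surrogate minimizes regret against both, and the true noise is a fixed strategy that would make their findings zero. Each auditor pays for the $K$ payment levels only once: the first in its importance weights, and the second in the logarithm of its number of experts.

## 7 Summary and Future Work

We determined the minimax regret exponent for buying features from any number of sources, with known or unknown noise. The exponent never exceeds $3/4$, and the dependence on the number of sources is polynomial.

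Several questions remain. The optimal dependence on $m$ is open, as is the adversarial rate for two sources. Our lower bounds are worst-case over problems, and particular classes may admit smaller regret. Our guarantees are statistical, and we do not claim that the algorithms run in polynomial time. Finally, one could let the payment to a source depend on the reports already bought in the same round.

## Appendix A. Properties of the Problem

Facts 1–3, used below, are standard and are stated in Appendix F.

**Proof of Claim 1.** We have $\langle f,G\mu\rangle=\mathbb E_{s\sim G}\langle f\circ s,\mu\rangle$, so (A2) gives part 1. Maps acting on different coordinates commute, so (A1) gives part 2. By part 2 and (A2), $\langle f,P_c\rangle$ is an average of numbers $\langle f',P_{c'}\rangle$ with $f'\in\mathcal F$. Hence $\inf_f\langle f,P_{c'}\rangle\le\inf_f\langle f,P_c\rangle$. Since $\lambda^\top(c'-c)\le\|c'-c\|_\infty$, part 3 follows. ∎

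**Proof of Lemma 1.** Suppose that all calls so far are accurate. In phase $p$ we have $|\tilde L(c)-L^*(c)|\le2^{-p}$, so the best grid point survives. Its gap is at most $2^{-h}$ by Claim 1. Every survivor therefore has gap at most $2^{-h}+4\cdot2^{-p}\le10\cdot2^{-(p+1)}$. The bound on $A_1$ is trivial.

Condition on the history at the start of a call $\mathrm{Sample}(c,n)$. An empirical risk minimizer on $k$ samples has expected excess risk at most $2\sqrt{V/k}$. The expected regret of the call is thus at most
$$n\Delta(c)+1+\sum_{k=1}^{n-1}2\sqrt{V/k}\le n\Delta(c)+5\sqrt{Vn},$$
even if the horizon cuts it short. We apply this bound to every call started before any inaccuracy, including the call in step 3.

There are at most $T$ calls. By Fact 1 and $V\ge\ln T$, each completed call is inaccurate with probability at most $T^{-2}$. Calls started after an inaccuracy thus contribute at most $2T\cdot T^{-1}=2$. ∎

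**Proof of Lemma 2.** Let $G=G_i(v_i,u_i)$, so that $GP_u=P_v$. By contraction and the minimality of $H$,
$$\|HP_u-P_v\|\le\|H\hat P_u-\hat P_v\|+2e\le\|G\hat P_u-\hat P_v\|+2e\le4e.$$
Let $\Gamma=\prod_{j\ne i}G_j(u_j',u_j)$. Then $P_{u'}=\Gamma P_u$ and $P_{v'}=\Gamma P_v$, and $\Gamma$ commutes with $H$. Hence
$$\|HP_{u'}-P_{v'}\|=\|\Gamma(HP_u-P_v)\|\le4e.$$
For any $\mu$, it follows that $\|H\mu-P_{v'}\|\le\|\mu-P_{u'}\|+4e$. Induction along the path gives part 2. ∎

## Appendix B. Proofs for Known Noise Profiles

**Proof of Theorem 2.** We may assume $V\le T$. For general $m$, pay $\mathbf 1$ for $n=\lceil V^{1/3}T^{2/3}\rceil$ rounds and set $\tilde P_c=\prod_iG_i(c_i,1)\hat P_{\mathbf 1}$. By Claim 1, $\|\tilde P_c-P_c\|\le\|\hat P_{\mathbf 1}-P_{\mathbf 1}\|$ for all $c$. Committing to a minimizer of $\langle f,\tilde P_c\rangle+\lambda^\top c$ gives regret at most $2n+2T\sqrt{V/n}\le6V^{1/3}T^{2/3}$.

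For $m=1$, run Algorithm 1. In phase $p$, call $\mathrm{Sample}(u,\lceil4^{p+1}V\rceil)$ with $u=\max A_p$, and set $\tilde P_c=G_1(c,u)\hat P_u$. Lemma 1 applies, and the phase has charge $O(V2^p)$. The regret is $O(V2^h+T2^{-h}+\sqrt{VT})$. Take $2^h\asymp\sqrt{T/V}$. ∎

## Appendix C. Proofs for Unknown Noise Profiles

**Proof of Theorem 4.** The claimed bound is $29\gamma T$, so we may assume $\gamma\le1/4$. Exploration lasts at most $mKn\le4m^3V/\gamma^3=4\gamma T$ rounds.

Let $e$ be the largest error among the empirical measures, of which there are at most $mK\le T$. By Fact 1, $\mathbb Ee\le2\sqrt{V/n}\le2\gamma/m$.

For $c\in\mathcal C^m$, consider the path from $\mathbf 1$ that lowers coordinates $1,\dots,m$ in turn. Its $i$-th step is covered by $H_{i,c_i}$, or is trivial if $c_i=1$. By Lemma 2, all the losses compared in step 3 are estimated within $(4m+1)e$. Discretization costs at most $1/K$ per round by Claim 1. Therefore
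$$\mathrm{Reg}(T)\le8\gamma T+T/K+2(4m+1)T\,\mathbb Ee\le29\gamma T.\qquad∎$$

**Proof of Theorem 5.** Assume $V\le T$ and run Algorithm 1.

For $m=1$, phase $p$ calls $\mathrm{Sample}(c,\lceil4^{p+1}V\rceil)$ for every $c\in A_p$ and sets $\tilde P_c=\hat P_c$. Its charge is $O(V2^{h+p})$, so $Z=O(V4^h)$. Lemma 1 with $2^h\asymp(T/V)^{1/3}$ gives the result.

Now let $m=2$. Write $c^{(l)}$ for $c$ rounded up coordinatewise to $\mathcal C_l$. On the grid, $c^{(0)}=\mathbf 1$ and $c^{(h)}=c$. Moreover, $c_i^{(l)}$ determines $c_i^{(l-1)}$.

*The experiments.* In phase $p$, every call has length $n_p=\lceil324h^2V4^p\rceil$. First sample at $\mathbf 1$. Then, for each $l\in\{1,\dots,h\}$, each $i\in\{1,2\}$, and each $a\in\{c_i^{(l)}:c\in A_p\}$, do the following.

1. Among the points $w\in A_p$ with $w_i^{(l)}=a$, choose one with the largest $w_{3-i}$.
2. Let $u=w^{(l-1)}$, and let $v$ be $u$ with coordinate $i$ set to $a$.
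3. Sample at $u$ and at $v$, and fit $H_{l,i,a}$ by (1).

*Accuracy.* For $c\in A_p$, concatenate the paths
$$c^{(l-1)}\to\big(c_1^{(l)},c_2^{(l-1)}\big)\to c^{(l)},\qquad l=1,\dots,h.$$
Consider the step that sets coordinate $i$ to $a=c_i^{(l)}$, and let $w,u$ be the points used for $(l,i,a)$. Since $w_i^{(l)}=c_i^{(l)}$, we have $u_i=c_i^{(l-1)}$. By the choice of $w$, we also have $u_{3-i}\ge c_{3-i}^{(l-1)}\ge c_{3-i}^{(l)}$. Thus $H_{l,i,a}$ covers the step.

Let $\tilde P_c$ be the result of applying these $2h$ surrogates, in order, to $\hat P_{\mathbf 1}$. If all calls are accurate, Lemma 2 gives
$$\|\tilde P_c-P_c\|\le2(8h+1)\sqrt{V/n_p}\le2^{-p}.$$

*Charge.* At scale $l$, both $u$ and $v$ dominate an active point $w$ and lie within $2^{1-l}$ of it. By Lemma 1 and Claim 1, their gaps are at most $10\cdot2^{-p}+2^{1-l}$. There are at most $4\cdot2^l$ calls at this scale, and $\sqrt{Vn_p}\le n_p2^{-p}$. The charge of phase $p$ is therefore
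$$O\Big(n_p+\sum_{l=1}^h2^ln_p(2^{-p}+2^{-l})\Big)=O\big(n_p(2^{h-p}+h)\big).$$
Summing over $p\le h$ gives $Z=O(h^3V4^h)$.

Put $z=(T/V)^{1/3}/\ln T$, so that the desired bound is $O(T/z)$. It is trivial if $z<2$. Otherwise, take $h=\lfloor\log_2z\rfloor\le\ln T$. Then $h^3V4^h\le T/z$, and Lemma 1 completes the proof. ∎

## Appendix D. Lower Bounds

### D.1 The construction

Fix integers $b,r\ge0$ and $K\ge1$, and a number $0<\epsilon\le1/(4K)$. There are three sources, each with price $1/8$, and the loss is the zero-one loss. Arithmetic on features and labels is over $\mathbb F_2$.

**Data.** Let $M=2^b$ and $E=\mathbb F_2\times\mathbb F_2^b\times\mathbb F_2^r$. For a *key* $j\in\{0,\dots,M-1\}$ and $\theta\in\mathbb F_2^r$, let $\chi_{j,\theta}=(1,\mathrm{bin}(j),\theta)\in E$, where $\mathrm{bin}(j)$ is the binary expansion of $j$. Draw
$$y\in\mathbb F_2,\qquad x_1\in\mathbb F_2\times\mathbb F_2^b\times\{0\},\qquad x_2\in\mathbb F_2^M$$
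uniformly and independently. Set $x_3(j)=y+x_2(j)+\chi_{j,0}\cdot x_1$. Then, for all $j$ and $\theta$,
$$y=f_{j,\theta}(x):=\chi_{j,\theta}\cdot x_1+x_2(j)+x_3(j).$$

**Maps and predictors.** The family $\mathcal S_1$ consists of the translations of $E$. The maps in $\mathcal S_2$ set a suffix of the bits to zero, and those in $\mathcal S_3$ set a prefix to zero. The class $\mathcal F$ consists of the functions
$$\chi_{j,\theta}\cdot x_1+\beta_1+\beta_2x_2(j)+\beta_3x_3(j),\qquad\beta\in\mathbb F_2^3.$$
It satisfies (A2), and $|\mathcal F|\le8M2^r$.

**Sources 2 and 3.** Source 2 zeroes the bits $j>c_2M$, and source 3 zeroes the bits $j<(1-c_3)M$. Both satisfy (A1). The keys for which both bits are visible form an interval $J=J(c)$. If $J\ne\emptyset$, then
$$c_2+c_3\ge1+(|J|-1)/M.\tag{2}$$
The payments $(c_2,c_3)=(j/M,1-j/M)$ give $J=\{j\}$.

**Source 1.** The *level* of $c_1$ is $\kappa=\min\{\lfloor c_1/(4\epsilon)\rfloor,K-1\}$. Let $\rho_\kappa=1/2+\kappa\epsilon$, and let $U$ be the uniform law on $E$. Source 1 reports $x_1+z$. In the *null instance*, $z$ has law
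$$\nu_\kappa=\rho_\kappa\delta_0+(1-\rho_\kappa)U.$$
For $k\in\{0,\dots,K-1\}$, the *alternative* $(j,k,\theta)$ differs only at level $k$, where $z$ has law
$$\nu_{j,k,\theta}=\rho_k\delta_0+\epsilon U^0+(1-\rho_k-\epsilon)U.$$
Here $U^a$ is the uniform law on $\{z:\chi_{j,\theta}\cdot z=a\}$.

For $\chi\ne0$, the Fourier coefficient $\mathbb E(-1)^{\chi\cdot z}$ of $\nu_\kappa$ is $\rho_\kappa$. The alternative changes just one coefficient, the one at $\chi_{j,\theta}$, from $\rho_k$ to $\rho_{k+1}$.

Fourier coefficients multiply under convolution. Hence the following noises verify (A1) between adjacent levels, which suffices.

- Between unmodified levels $\kappa+1$ and $\kappa$, use $(\rho_\kappa\delta_0+\epsilon U)/\rho_{\kappa+1}$.
- From $k+1$ to the modified level $k$, use $(\rho_k\delta_0+\epsilon U^0)/\rho_{k+1}$.
- From the modified level $k$ to $k-1$, use $(\rho_{k-1}\delta_0+\epsilon'U^1+(\epsilon-\epsilon')U)/\rho_k$, where $\epsilon'=\epsilon\rho_{k-1}/\rho_{k+1}$.

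**Lemma 3.** *Let $n=\lfloor(r+1)/(64\epsilon^2)\rfloor$. If $1\le n\le T/2$ and $MKn\ge32T$, then every learner has regret at least $\min\{Kn/256,\ \epsilon T/8\}$ on one of these instances.*

**Proof.** *Step 1: what a round reveals.* Given the payment, observing $(\hat x,y)$ is equivalent to observing two groups of bits:

- the last $r$ bits of $z$, and the bits $\chi_{j,0}\cdot z=f_{j,0}(\hat x)+y$ for $j\in J$;
- the label $y$, the first $1+b$ bits of $x_1+z$, the visible bits of $x_2$, and the visible bits of $x_3$ outside $J$.

The second group is jointly uniform and independent of $z$. So the law of the observation depends only on the Fourier coefficients of the noise on the span of $\{\chi_{j,0}:j\in J\}$ and $\{0\}\times\{0\}\times\mathbb F_2^r$. This span contains $\chi_{j,\theta}$ exactly when $\mathrm{bin}(j)$ lies in the affine hull of $\mathrm{bin}(J)$. Let $\bar J$ be the set of such keys $j$.

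We claim that $|\bar J|\le4|J|$. If $J$ is empty, so is $\bar J$. Otherwise, choose $l$ with $|J|\le2^l<2|J|$. The interval $J$ meets at most two aligned blocks of length $2^l$. These blocks are cosets of one subspace, so over $\mathbb F_2$ their union is affine. This proves the claim.

Call a round *$(j,k)$-informative* if its level is $k$ and $j\in\bar J$. Let $N_{j,k}$ count these rounds. In every other round, $(\hat x,y)$ has the same conditional law under $(j,k,\theta)$ as under the null instance.

*Step 2: losses.* The pair $(x_2,x_3)$ is independent of $y$, because $y$ enters only through its sum with the first bit of $x_1$. When $z$ is drawn from the component $U$, the whole of $\hat x$ is therefore independent of $y$. Thus every prediction rule errs with probability at least half the weight of $U$. If $J=\emptyset$, Step 1 shows that every rule errs with probability $1/2$.

Since $c_1\ge4\kappa\epsilon$, inequality (2) shows that the expected loss of any round under the null instance, including payments, is at least
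$$\frac38+\frac{(|J|-1)_+}{8M}.\tag{3}$$
The pair $\big((4k\epsilon,j/M,1-j/M),f_{j,\theta}\big)$ has loss $3/8$ under the null instance and $3/8-\epsilon/2$ under $(j,k,\theta)$. Under this alternative, informative rounds have loss at least $3/8-\epsilon/2$, and other rounds have loss at least $3/8$. Hence
$$\mathrm{Reg}_{j,k,\theta}(T)\ge\frac\epsilon2\,\mathbb E_{j,k,\theta}[T-N_{j,k}].\tag{4}$$

*Step 3: a neglected pair.* We may assume that the regret $R_0$ under the null instance is at most $Kn/256$. By Step 1 and (3),
$$\sum_{j,k}\mathbb E_0N_{j,k}\le4\sum_t\mathbb E_0|J(c_t)|\le4T+32MR_0.$$
So some pair $(j,k)$ satisfies $\mathbb E_0N_{j,k}\le4T/(MK)+32R_0/K\le n/4$. Fix this pair. By Markov's inequality, $\mathbb P_0(N_{j,k}>n)\le1/4$.

*Step 4: indistinguishability.* We use the second-moment method for mixtures (Ingster and Suslina 2003). Write $\nu=\nu_k$ and $\mu_\theta=\nu_{j,k,\theta}$. Since $\mu_\theta(z)-\nu(z)=\epsilon(-1)^{\chi_{j,\theta}\cdot z}U(z)$,
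$$\sum_z\frac{\mu_\theta(z)\mu_{\theta'}(z)}{\nu(z)}=1+\epsilon^2\sum_z(-1)^{(\chi_{j,\theta}+\chi_{j,\theta'})\cdot z}\,\frac{U(z)^2}{\nu(z)}.$$
The ratio $U(z)^2/\nu(z)$ equals the constant $U(z)/(1-\rho_k)\le4U(z)$ for $z\ne0$, and is smaller at $z=0$. The displayed quantity is thus at most $1+4\epsilon^2$ if $\theta=\theta'$, and lies in $[0,1]$ otherwise.

Let $\bar\mu=2^{-r}\sum_\theta\mu_\theta^{\otimes n}$. Its chi-squared divergence from $\nu^{\otimes n}$ is at most
$$2^{-r}\big((1+4\epsilon^2)^n-1\big)\le2^{-r}\big(e^{(r+1)/16}-1\big)\le\frac{2^{-r}(2^{r+1}-1)}{16\ln2}<\frac14,$$
where the second inequality uses the convexity of the exponential. The total variation distance between the two laws is therefore at most $1/4$.

Now generate the interaction as follows. Informative rounds read $z$ from a tape of independent draws. All other rounds draw their observation from the null law, which is valid by Step 1. Payments are chosen before the noise is read. So the event $\{N_{j,k}>n\}$ depends only on the first $n$ tape entries and on independent randomness whose law is the same in all instances.

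For uniformly random $\theta$, this event thus has probability at most $1/2$. By (4), the regret averaged over $\theta$ is at least $\frac\epsilon2\cdot\frac12(T-n)\ge\epsilon T/8$. ∎

### D.2 Proofs of Theorems 3, 6 and 1

Set $r=\lfloor V/2\rfloor$ and $v=r+1$. All choices below have $M<64T$. If $C$ is large enough, then $\ln(2|\mathcal F|)\le V$, $\epsilon\le1/(4K)$ and $1\le n\le T/2$ in each case. A lower bound extends to more sources by adding constant features of price zero.

*Three sources, unknown noise.* Let $M$ be the power of two in $[32T,64T)$. Take $K=\lceil(T/v)^{1/4}\rceil$ and $\epsilon=1/(4K)$. Then $n\asymp vK^2$, and both terms in Lemma 3 have order $V^{1/4}T^{3/4}$.

*Two sources, known noise.* Keep $M$, and take $K=1$ and $\epsilon=(v/T)^{1/3}$. The report of source 1 no longer depends on its payment. Remove this source, and make its report an undistorted part of the feature of source 2. The instances now differ only in $D$, so revealing the noise gives no information. A learner for this problem is a learner for the original one that always pays $c_1=0$, and the benchmarks agree. Both terms in Lemma 3 have order $V^{1/3}T^{2/3}$.

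*One source, unknown noise.* Take $M=1$, $K=\lceil7(T/v)^{1/3}\rceil$ and $\epsilon=1/(4K)$. Then $Kn\ge vK^3/8\ge32T$. Give the bits $x_2(0)$ and $x_3(0)$, undistorted, to source 1. This amounts to fixing $(c_2,c_3)=(0,1)$ and subtracting $1/8$ from every loss, including the benchmark. Lemma 3 gives $\Omega(V^{1/3}T^{2/3})$.

*One source, known noise.* Use no noise, price zero, and the class of all binary functions on $\lfloor V\rfloor$ points. The prediction rule of a uniformly random round is a batch learner with expected excess error $\mathrm{Reg}(T)/T$. Fact 3 gives $\Omega(\sqrt{VT})$.

This proves Theorems 3 and 6. Together with Theorems 2, 4 and 5, they give Theorem 1. ∎

### D.3 Proof of Proposition 7

Let $K=\lceil T^{1/(m+2)}\rceil$, $\lambda_i=1/(4m)$ and $\epsilon=1/(4mK)$. The level of source $i$ is $\kappa_i=\lfloor Kc_i\rfloor$, and the loss is the zero-one loss. We first describe the reports, and then realize them under (A1).

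Let $\omega$ consist of a label bit $y$, indices $I\in\{1,\dots,m\}$ and $B\in\{1,\dots,2K\}$, and bits $w_{i,\kappa}$. Source $i$ reports $w_{i,\kappa_i}$. It also reports $y$ if $I=i$ and $B\le\kappa_i$. The only predictor outputs $y$ if it is reported, and otherwise outputs $\sum_iw_{i,\kappa_i}\bmod2$.

Under the null law, $\omega$ is uniform. For $k\in\{0,\dots,K\}^m$, alternative $k$ has density $1+\epsilon(-1)^{y+\sum_iw_{i,k_i}}$ with respect to the null law. Observations at levels $\kappa\ne k$ have the same law in both cases.

The label is reported with probability $q=\sum_i\kappa_i/(2mK)\le1/2$, and the cheapest payment for levels $\kappa$ costs $q/2$. Under alternative $k$, the predictor is Bayes optimal. Its error is $(1-q)/2$ at $\kappa\ne k$, and $(1-q)(1-\epsilon)/2$ at $\kappa=k$. So every round with $\kappa\ne k$ has regret at least $\epsilon/4$, and no round has negative regret. Raising one level lowers $(1-q)/2$ by $\epsilon$, so the error is nonincreasing in every payment.

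Let $N_k$ count the rounds at levels $k$. Choose $k$ with $\mathbb E_0N_k\le T/(K+1)^m\le T/2$. Each such round contributes at most $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$ to the KL divergence from the null law to the alternative. By the chain rule and Pinsker's inequality,
$$\mathbb E_kN_k\le T/2+T\sqrt{\epsilon^2T/(2K^m)}\le3T/4.$$
The regret is therefore at least $\epsilon T/16\ge T^{(m+1)/(m+2)}/(128m)$.

To enforce (A1), take a list $\omega(1),\dots,\omega(N)$ whose empirical law is exactly the law of $\omega$. All probabilities are rational, so arbitrarily large $N$ work for all $k$ at once. Put the list in a uniformly random order, fixed before the game.

In each round, draw a uniform index $\xi$ and give it to every source. The label is that of $\omega(\xi)$. A feature consists of the index and a report field, and $\mathcal S_i$ contains all maps that preserve the index. The noise $Q_i(a)$ is the deterministic map that overwrites the report field with the report prescribed by $\omega(\xi)$. Then (A1) holds with $G_i(a,b)=Q_i(a)$ for $a<b$.

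Comparing sampling with and without replacement, the sequences $(\xi_t)_{t\le T}$ and $(\omega(\xi_t))_{t\le T}$ are within total variation $T^2/N$ of two independent i.i.d. sequences. Independent indices act only as internal randomization for the learner. The preceding bound thus holds up to an error $O(T^3/N)$ on average over orderings, and hence for some ordering. Taking $N$ large completes the proof. ∎

## Appendix E. Proofs for Adversarial Features and Labels

**Proof of Theorem 8.** The algorithm combines no-regret play in a zero-sum game (Freund and Schapire 1999) with importance weighting (Auer et al. 2002).

Let $\gamma=(m^3W/T)^{1/4}$. The claimed bound is $30\gamma T$, so assume $\gamma\le1/3$. Let $K=\lceil1/\gamma\rceil\le T$, $\mathcal C=\{1/K,\dots,1\}$ and $\mathcal A=\mathcal C^m\times\mathcal F$. Let $\alpha^*$ minimize $\sum_tL_t$ over $\mathcal A$. By Claim 1, applied to the empirical distribution of the sequence, $\alpha^*$ is within $\gamma T$ of the benchmark.

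Write $P_t$ for the law of the observation in round $t$ under payment $\mathbf 1$, and write $G_{i,a}=G_i(a,1)$. A function evaluated at a distribution denotes its average.

**The players.** A *table* for source $i$ is a map $\tau:\mathcal C\to\mathcal S_i$. Let $\sigma=(\sigma_1,\dots,\sigma_m)$ denote a tuple of tables. For $\alpha=(c,f)$, let $\alpha^{\sigma,i}=(c,f')$, where $f'$ applies $\sigma_j(c_j)$ to each coordinate $j>i$ and then applies $f$. By (A2), $\alpha^{\sigma,i}\in\mathcal A$.

The algorithm maintains a distribution $\pi_t$ on $\mathcal A$. For each source $i$, it also maintains

- a distribution $g_{t,i}$ on tables for source $i$;
- an auditor $q_{t,i}$, which is a distribution on $\mathcal A$;
- an auditor $r_{t,i}$, which is a distribution on tuples $\sigma$.

The surrogate $H_{t,i,a}$ is the law of $\tau(a)$ for $\tau\sim g_{t,i}$. For $\alpha=(c,f)$, define
$$\begin{aligned}
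\tilde L_t(\alpha)&=\langle f,H_{t,1,c_1}\cdots H_{t,m,c_m}P_t\rangle+\lambda^\top c,\\
\phi_{t,i}(\alpha,\mu)&=\langle f,H_{t,1,c_1}\cdots H_{t,i-1,c_{i-1}}\mu\rangle,\\
d_{t,i}(\alpha)&=\phi_{t,i}(\alpha,H_{t,i,c_i}P_t)-\phi_{t,i}(\alpha,G_{i,c_i}P_t).
\end{aligned}$$
Let $\pi'_{t,i}$ be the law of $\alpha^{\sigma,i}$ for independent $\alpha\sim\pi_t$ and $\sigma\sim r_{t,i}$. Each of the $3m+1$ distributions is updated by exponential weights, using unbiased estimates of the following losses.

| Distribution | Expert | Loss in round $t$ |
|---|---|---|
| $\pi_t$ | $\alpha$ | $\tilde L_t(\alpha)$ |
| $q_{t,i}$ | $\alpha$ | $-d_{t,i}(\alpha)$ |
| $r_{t,i}$ | $\sigma$ | $\mathbb E_{\alpha\sim\pi_t}d_{t,i}(\alpha^{\sigma,i})$ |
| $g_{t,i}$ | $\tau$ | $\sum_{\alpha=(c,f)}(q_{t,i}-\pi'_{t,i})(\alpha)\,\phi_{t,i}(\alpha,\tau(c_i)P_t)$ |

**Play and estimation.** In each round, the algorithm takes exactly one of the following branches.

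- With probability $\gamma$, it takes branch $0$ and pays $\mathbf 1$.
- For each $i$ and $a\in\mathcal C$, it takes branch $(i,a)$ with probability
$$\xi_t(i,a)=\frac\gamma m\Big(\frac1K+\pi_t(c_i=a)\Big),$$
and pays $\mathbf 1$ with coordinate $i$ set to $a$. These probabilities sum to $2\gamma$.
- With probability $1-3\gamma$, it plays a pair drawn from $\pi_t$.

The exploration branches use an arbitrary predictor. Let $\delta_t$ be the point mass at the observed pair $(\hat x_t,y_t)$. In the losses above, replace
$$G_{i,a}P_t\ \text{ by }\ \frac{\mathbb 1\{\text{branch }(i,a)\}}{\xi_t(i,a)}\,\delta_t,\qquad\text{and every other }P_t\ \text{ by }\ \frac{\mathbb 1\{\text{branch }0\}}{\gamma}\,\delta_t.$$
The resulting estimates are observable and conditionally unbiased. Each has conditional expected absolute value at most $2$.

**Regret of each player.** For $\pi_t$ and $q_{t,i}$, the estimates are bounded in absolute value by $B=2mK/\gamma$. The logarithm of the number of experts is at most $A=W$.

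For $r_{t,i}$ and $g_{t,i}$, the logarithm of the number of experts is at most $A=KW$, but the estimates are bounded by $B=2m/\gamma$. This is clear on branch $0$. On branch $(i,a)$, the estimate for $g_{t,i}$ vanishes. Since $\alpha^{\sigma,i}$ has the same payment as $\alpha$, the estimate for $r_{t,i}$ is bounded there by $\pi_t(c_i=a)/\xi_t(i,a)\le m/\gamma$. Both estimates vanish on all other branches.

In every case,
$$AB=2mKW/\gamma\le4mW/\gamma^2=4\gamma^2T/m^2\le2T.$$
By Fact 2, each player has expected regret at most $R=4\sqrt2\,\gamma T/m$ against every fixed distribution over its experts.

**Combining the players.** Let $\mathbb E_\sigma$ denote the average over tuples with independent entries $\sigma_j(a)\sim G_{j,a}$. Replacing the true noises by the surrogates one source at a time, and using commutation, gives
$$\tilde L_t(\alpha)-L_t(\alpha)=\sum_{i=1}^m\mathbb E_\sigma\,d_{t,i}(\alpha^{\sigma,i}).$$
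Consequently,
$$L_t(\pi_t)-L_t(\alpha^*)=\tilde L_t(\pi_t)-\tilde L_t(\alpha^*)+\sum_{i=1}^m\mathbb E_\sigma\Big[d_{t,i}\big((\alpha^*)^{\sigma,i}\big)-\mathbb E_{\alpha\sim\pi_t}d_{t,i}(\alpha^{\sigma,i})\Big].$$
Sum over $t$ and take expectations. The first difference on the right contributes at most $R$. By the guarantees of the two auditors, the term for source $i$ contributes at most
$$2R+\mathbb E\sum_t\big[d_{t,i}(q_{t,i})-d_{t,i}(\pi'_{t,i})\big].$$
The last sum is exactly the regret of $g_{t,i}$ against the fixed distribution of tables with independent entries $\tau(a)\sim G_{i,a}$. Its expectation is at most $R$.

Exploration adds at most $6\gamma T$, and discretization adds at most $\gamma T$. Thus
$$\mathrm{Reg}(T)\le7\gamma T+(3m+1)R\le(7+16\sqrt2)\gamma T\le30\gamma T.$$

**Optimality.** Take the three-source problem of Appendix D.2 with $V\asymp\ln T$, and add constant features if $m>3$. It has $W=O(m\ln T)$. Its data can be drawn before the game, and the expected benchmark in hindsight is at most $TL^*$. Hence some fixed sequence and noise profile force regret $\Omega(T^{3/4})$. ∎

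## Appendix F. Useful Standard Results

**Fact 1** (bounded differences; McDiarmid 1989). Let $e=\|\hat P-P\|$, where $\hat P$ is based on $n$ independent draws. Changing one draw changes $e$ by at most $1/n$, so $e-\mathbb Ee$ is subgaussian with variance proxy $1/(4n)$. In particular, $\mathbb P(e>\sqrt{V/n}+u)\le\exp(-2nu^2)$ for $u>0$. The expected maximum of $N$ such errors is at most $\sqrt{V/n}+\sqrt{\ln N/(2n)}$.

**Fact 2** (exponential weights; see Auer et al. 2002). Run exponential weights $w_t$ from the uniform distribution on at most $\exp(A)$ experts, with learning rate $\eta$ and loss vectors $\hat z_t$ satisfying $\eta|\hat z_t(j)|\le1$. Then, for every expert $j$,
$$\sum_t\big(w_t^\top\hat z_t-\hat z_t(j)\big)\le\frac A\eta+\eta\sum_t\sum_kw_t(k)\hat z_t(k)^2.$$
Suppose that $|\hat z_t(j)|\le B$, that $\mathbb E[|\hat z_t(j)|\mid\text{past}]\le2$, and that $AB\le2T$. With $\eta=\sqrt{A/(2BT)}$, the expected regret on the conditional mean losses is at most $2\sqrt{2ABT}$ against each fixed expert. These mean losses may depend on the past.

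**Fact 3** (Devroye and Lugosi 1995). There are universal constants $c_0,C_0>0$ with the following property. Let a binary class have VC dimension $d\ge2$, and let $n\ge C_0d$. For every learning rule that uses $n$ i.i.d. examples, there is a distribution on which its expected error exceeds the best error in the class by at least $c_0\sqrt{d/n}$.
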